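\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem*{excont}{Example 1 (continued)}
\newtheorem{assumption}{Assumption}

\title{The price of linear estimation in additive exposure models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal effects in randomized experiments are usually estimated by weighted sums of the observed outcomes.
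When the components of an exposure act additively, many such sums are unbiased, and earlier work shows how to choose among them.
We determine how much can be lost by searching only among weighted sums.
Consider $n$ units with bounded outcomes and $K\ge2$ additive exposure components, each with a bounded number of levels.
We prove that the largest possible ratio of the linear minimax risk to the minimax risk is of order $\min\{K+\log n,\sqrt n\}$.
The order is the same whether the design is fixed or optimized, and whether or not unbiasedness is required.
With many components, there is an experiment in which every linear estimator is inconsistent under every design, while an exactly unbiased nonlinear estimator has variance $O(n^{-1/2})$.
With only two binary components, linear estimators can already miss the minimax rate by a factor of $\log n$, although no assumption links the outcomes of different units.
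\end{abstract}

\section{Introduction}
A researcher who assumes that treatment effects are additive does so in the hope of a more precise answer.
The assumption ties each unit's potential outcomes together, so that an outcome observed under one exposure says something about contrasts between other exposures.
The statistical task is to extract that information.

\citet{kung} studied this task within the class of linear unbiased estimators (LUEs).
They described the LUEs of an additive exposure model through an affine basis, and they chose among them by minimizing the variance integrated over a prior.
Their approach, like most design-based work, takes linearity as its starting point.
It leaves open whether even the best linear estimator, paired with the best design, captures the benefit of additivity.

There are good reasons to expect that it does.
The estimand is linear, and the parameter set is convex and symmetric.
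Each unit has its own parameters and is observed once, so a nonlinear method seems to have no pattern to learn that would protect it in the worst case.

In this paper, we show that this expectation is wrong, and we find the exact order of the loss.
With $K\ge2$ components having a bounded number of levels, the restriction to linear estimators can multiply the maximum mean squared error by a factor of order
\[
\min\{K+\log n,\ \sqrt n\},
\]
and never by more.
The estimators that achieve this gain are exactly unbiased.
Each is an ordinary inverse probability weighted estimator plus a nonlinear unbiased estimator of zero.

Section~\ref{sec:background} reviews related work, and Section~\ref{sec:models} sets out the model.
Section~\ref{sec:price} states the main theorem.
In Section~\ref{sec:linearize}, we bound the loss by turning an arbitrary estimator into a linear one.
In Section~\ref{sec:nonlinear}, we construct experiments in which the bounds are attained.
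Full proofs are in the appendices.

\section{Background}\label{sec:background}
Design-based estimation under interference largely builds on the weighting estimator of \citet{ht} and the exposure mappings of \citet{aronow}.
\citet{sussman} introduced minimum integrated variance LUEs (MIV LUEs) for direct effects under structural assumptions on interference.
\citet{kung} developed them for general additive exposures.

More recent work compares procedures by their maximum risk.
Without interference, nonlinear shrinkage is minimax for bounded outcomes, but it improves on linear estimation only at second order \citep{hull,sudijono}.
In survey sampling, \citet{lopatto} found a linear rule to be minimax among all unbiased estimators under pairwise independent sampling.
\citet{kandiros} and \citet{karwa} developed minimax bounds under interference, and the latter showed that unbiasedness can cost a factor of order $\sqrt n$.
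These two theories impose no relations among a unit's outcomes under different exposures.
Additivity is such a relation, and we will see that it changes which estimators are needed.

The comparison of linear and nonlinear rules has a longer history in Gaussian models.
For a linear functional on a convex set and a fixed observation operator, affine estimators are minimax up to a factor of $1.25$ \citep{donoho}.
For a whole vector, they are minimax up to a logarithmic factor on a broad class of sets \citep{juditsky}, but they can be poor on $\ell_1$ balls \citep{dj}.
Our logarithmic upper bound adapts the Gaussian prior argument of \citet{juditsky}, and our first construction uses randomization to bring the $\ell_1$ phenomenon to a single linear functional.
To our knowledge, the $\sqrt n$ upper bound and both separations are new.
The separation for two binary components is the most delicate, since the parameter set is then a product of $n$ copies of one fixed three-dimensional polytope.

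\subsection{Potential Outcomes Framework}
There are $n$ units and a finite set $\mathcal Z$ of treatment allocations.
One may take $\mathcal Z=\{0,\dots,m\}^n$, since any finite set can be coded in this way for large $m$.
A design is a known probability distribution $p$ on $\mathcal Z$.
Unit $i$ has a fixed potential outcome $Y_i(\z)$ under each allocation.
We draw $\z$ from $p$ and observe $\z$ and the vector $Y(\z)\in\R^n$.

Throughout, $|\cdot|$ denotes the Euclidean norm of a vector.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Additive Exposure Models}\label{sec:models}
We use the model of \citet{kung}.
The exposure set is $\mathcal E=\prod_{k=1}^K\{0,\dots,m_k\}$, where each $m_k\ge1$.
A known exposure mapping $f$ gives unit $i$ the exposure $f(i,\z)\in\mathcal E$, and $Y_i(\z)=Y_i(f(i,\z))$.

\begin{assumption}[Additivity]\label{as:add}
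For every unit $i$ and exposure $e\in\mathcal E$,
\[
Y_i(e)=\alpha^{(i)}+\sum_{k=1}^K\sum_{j=1}^{m_k}\theta^{(i)}_{k,j}\,\ind\{e_k=j\}.
\]
\end{assumption}

\begin{assumption}[Bounded outcomes]\label{as:bdd}
For every $i$ and $e$, $|Y_i(e)|\le1$.
\end{assumption}

\noindent Let $\theta$ collect the parameters of all units, including the baselines $\alpha^{(i)}$.
Let $\Theta$ be the symmetric polytope of those $\theta$ that satisfy Assumption~\ref{as:bdd}.
We write $Y^\theta(\z)$ when the dependence on $\theta$ matters.
The estimand is the average effect of the first component,
\[
\tau(\theta)=\frac1n\sum_{i=1}^n\theta^{(i)}_{1,m_1}.
\]

\begin{ex}[Factorial experiments]
Each unit is assigned levels of $K$ factors, and there is no interference.
The exposure is the unit's own assignment, and $\tau$ is a main effect in a model without interactions.
\end{ex}

\begin{ex}[Network interference]\label{ex:network}
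The exposure consists of a summary of the neighbors' treatments, such as the treated degree, together with the unit's own binary treatment.
Here $K=2$, and $\tau$ is an interference effect.
\end{ex}

\section{The Price of Linear Estimation}\label{sec:price}
An estimator is a Borel function $T(\z,y)$ of the allocation and the observed outcomes.
Its maximum risk under the design $p$ is
\[
\risk(T,p)=\sup_{\theta\in\Theta}\sum_{\z}p(\z)\big(T(\z,Y^\theta(\z))-\tau(\theta)\big)^2 .
\]
It is unbiased if its mean equals $\tau(\theta)$ for every $\theta\in\Theta$.

\begin{definition}[Linear estimator]
An estimator is linear if $T(\z,y)=w_0(\z)+\ip{w(\z)}{y}$ for some $w_0:\mathcal Z\to\R$ and $w:\mathcal Z\to\R^n$.
\end{definition}

\noindent The weights may depend on the entire allocation.
The class contains the Horvitz--Thompson, H\'ajek, least squares and ridge estimators.
It also contains the MIV LUE of every prior, including priors that are correlated across units.

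\begin{theorem}[Price of linear estimation]\label{thm:main}
There are absolute constants $c,C,n_0>0$ for which the following hold under Assumptions~\ref{as:add} and~\ref{as:bdd}.
\begin{enumerate}
\item[(a)] For every exposure mapping, design $p$, and estimator $T$ with finite maximum risk, there is a linear estimator $T'$ with
\[
\risk(T',p)\le C\min\{\log(n|\mathcal E|),\sqrt n\}\;\risk(T,p).
\]
If $T$ is unbiased, then $T'$ can be chosen unbiased.
\item[(b)] For every $n\ge n_0$ and every exposure set with $K\ge2$, there are an exposure mapping, a design $p$, and an estimator $T$ that is unbiased under $p$, such that every design $p'$ and every linear estimator $T'$ satisfy
\[
\risk(T',p')\ge c\min\{K+\log n,\sqrt n\}\;\risk(T,p)>0.
\]
\end{enumerate}
\end{theorem}

\noindent The two factors have the same order whenever $\log|\mathcal E|=O(K+\log n)$.
This covers any number of components with boundedly many levels, and boundedly many components with polynomially many levels.
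Part (a) keeps the design and preserves unbiasedness, while part (b) lets the linear competitor change the design and accept bias.
Hence the worst ratio over exposure mappings has the same order for fixed and optimized designs, with or without an unbiasedness requirement.

The bound $\sqrt n$ holds however many exposures there are.
Together with Theorem~\ref{thm:many} below, it gives a sharp threshold for consistency.

\begin{Cor}
Consider a sequence of additive exposure models with $n\to\infty$.
If some estimator has maximum risk $o(n^{-1/2})$, then under the same designs some linear estimator has maximum risk $o(1)$.
This is false with $O(n^{-1/2})$ in place of $o(n^{-1/2})$, even if the designs may be changed.
\end{Cor}

For comparison, the ratio of the linear minimax risk to the minimax risk is bounded when $K=1$, where additivity imposes no restriction.
This follows from the Gaussian sign argument of \citet{rietz} and \citet{nesterov}, as we recall in Appendix~\ref{app:one}.
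The unbounded ratio in Theorem~\ref{thm:main} is therefore caused by additivity.

\section{Linearizing an Estimator}\label{sec:linearize}
By the minimax theorem, it suffices for part (a) to match a given estimator under one prior at a time.

\begin{proposition}\label{prop:linearize}
Let $T$ have finite maximum risk under $p$, and let $\nu$ be a prior on $\Theta$.
There are weights $w$ such that
\[
\sum_\z p(\z)\,\E_{\theta\sim\nu}\big(\ip{w(\z)}{Y^\theta(\z)}-\tau(\theta)\big)^2
\le C\min\{\log(n|\mathcal E|),\sqrt n\}\,\risk(T,p).
\]
If $T$ is unbiased, these weights define an LUE.
\end{proposition}

\noindent The weights are the gradient of $T$ in the outcomes, averaged over a smooth distribution on $\Theta$.
Differentiation preserves unbiasedness.
For the logarithmic bound, the distribution is a Gaussian with the second moments of $\nu$, shrunk until it fits inside $\Theta$.
For the other bound, it is a randomly weighted average of $M$ draws from $\nu$, with independent noise added to the baselines.
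Averaging costs a factor $M$, and the remaining nonlinearity costs a factor $n/M$, so we take $M$ of order $\sqrt n$ (see Appendix~\ref{app:upper}).

\section{Nonlinear Unbiased Estimators}\label{sec:nonlinear}
The affine basis of \citet{kung} includes linear unbiased estimators of zero.
We use nonlinear ones.
Suppose the allocation contains a fair sign $\sigma$ that is independent of its other coordinates.
Let $\hat b$ be computed from those other coordinates and from the outcomes of a set of \emph{pilot} units, where neither the set nor its exposures depend on $\sigma$.
Then $\E(\sigma\hat b)=0$ for every $\theta$.
If $H$ is an LUE, it follows that
\begin{equation}\label{eq:form}
T=H-\sigma\hat b
\end{equation}
is unbiased, however complicated $\hat b$ is.
The same independence principle underlies unbiased regression adjustment \citep{wu}.

In both constructions, the leading error of $H$ has the form $\sigma b$, and $b$ can be predicted well from the pilot only by a nonlinear rule.
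The design $p$ is uniform on the allocations.
Components that are not mentioned stay at level zero.

\subsection{Many Exposure Components}
Let $d$ be even, with $2\le d\le\min\{K-1,\sqrt n\}$.
Use levels $0$ and $1$ of components $2,\dots,d+1$, and code them by $s\in\{-1,1\}^d$.
On these exposures,
\begin{equation}\label{eq:l1}
Y_i=a_i+\theta^{(i)}_{1,m_1}\ind\{e_1=m_1\}+\ip{\gamma_i}{s},
\qquad |a_i|+\|\gamma_i\|_1\le1,
\end{equation}
for $e_1\in\{0,m_1\}$.
An allocation consists of $u\in\{-1,1\}^d$, a sign $\sigma$, and a pair $(c_i,\varepsilon_i)$ for each unit.
Here $c_i\in\{0,1\}$, and $\varepsilon_i\in\{-1,1\}^d$ has coordinates summing to zero.
With $\circ$ denoting the coordinatewise product, unit $i$ receives
\begin{equation}\label{eq:mapmany}
(e_1,s)=\begin{cases}(m_1,\ \sigma u),&c_i=1,\\ (0,\ u\circ\varepsilon_i),&c_i=0.\end{cases}
\end{equation}
The units with $c_i=0$ form the pilot.
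Writing $Y_i$ for the observed outcome and $\ii=\sqrt{-1}$, define
\begin{align*}
H&=\frac2n\sum_i(2c_i-1)Y_i,
&V_k&=\frac{2(d-1)}n\sum_i(1-c_i)Y_i\varepsilon_{ik},\\
S&=\frac1d\sum_{k=1}^d\exp(\ii V_k/2),
&\hat b&=-2\arg S,
\end{align*}
where $\arg$ is the principal argument and $\arg0=0$.

\begin{theorem}\label{thm:many}
Under the mapping \eqref{eq:mapmany}, every linear estimator has maximum risk at least $1/8$ under every design.
Under the uniform design, $T=H-\sigma\hat b$ is unbiased and has maximum risk at most $C/d$.
\end{theorem}

\noindent The error of $H$ is approximately $\sigma b$, where $b=\ip{\bar\gamma}{u}$ and $\bar\gamma=n^{-1}\sum_i\gamma_i$.
Each $V_k$ measures $-b$ with a contamination $d\bar\gamma_ku_k$.
A linear rule must allow for one contamination of size $d$ in an unknown position.
The bounded function $\exp(\ii V_k/2)$ limits its influence, and the random signs $u_k$ average out the rest (see Appendix~\ref{app:many}).
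A similar use of the empirical characteristic function to estimate a location appears in \citet{jin}.

\subsection{Two Binary Exposure Components}\label{sec:two}
We now use only four exposures, written $e\in\{0,1\}^2$, where $e_1=1$ stands for level $m_1$.
Thus $Y_i(e)=\alpha^{(i)}+\ip{e}{\beta_i}$ with $\beta_i\in[-2,2]^2$, and $\tau=n^{-1}\sum_i\beta_{i1}$.
There is no longer a large $\ell_1$ ball within each unit, and a different mechanism is needed.

Let $r=\lfloor n^{1/20}\rfloor$ and $\delta=n^{-1/2}$.
Unit $i$ has fixed features $X_i=(X_i^1,X_i^2)\in\R^r\times\R^r$ and $I_i\in\{0,1\}^r$, which are chosen in Lemma~\ref{lem:features}.
The $X_i$ resemble a Gaussian sample, and the $I_i$ are sparse.
No relation between the features and the outcomes is assumed.

An allocation consists of vectors $u^1,u^2\in\{\pm r^{-1/2}\}^r$, an index $J\in\{1,\dots,r\}$, a sign $\sigma$, and an offered exposure $\ell_i\in\{0,1\}^2$ for each unit.
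Set
\begin{equation}\label{eq:maptwo}
\begin{aligned}
\Delta_i&=(1-I_{iJ},\,0)-\sigma\big(\ip{X_i^1}{u^1},\ip{X_i^2}{u^2}\big),\\
f(i,\z)&=\begin{cases}\ell_i,&|\ip{\ell_i}{\Delta_i}|\le\delta,\\(0,0),&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
The units with $I_{iJ}=1$ form the pilot, and their exposures do not depend on $\sigma$.

\begin{theorem}\label{thm:two}
For all $n\ge n_0$, the features can be chosen so that the following hold under the mapping \eqref{eq:maptwo}.
Every linear estimator has maximum risk at least $1/(1200r)$ under every design.
Under the uniform design, there is an LUE $H$ with maximum risk at most $C/r$, and an unbiased estimator $T=H-\sigma\hat b$ with maximum risk at most $C/(r\log n)$.
\end{theorem}

\noindent Moving every $\beta_i$ along $\Delta_i$ changes $\tau$ and barely changes the data.
If effects are linear functions of the features, this move cannot be detected.
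Bounded effects can imitate the second moments of such functions, which is enough to defeat every linear estimator.
They cannot imitate the functions themselves, because a nonconstant linear function is unbounded.
Additivity makes the difference observable, through the following lemma.

For a measurable $F:\R^r\times\R^r\to[-8,8]^2$, define its \emph{smoothing} by $\Phi(a)=\E F(X+a)$, where $X$ is standard Gaussian in $\R^{2r}$.
Let $\nabla_1,\nabla_2$ be the gradients in the two blocks of coordinates.
For each of the three exposures $e\ne(0,0)$, put
\begin{equation}\label{eq:gv}
\Phi_e=\ip{e}{\Phi},\qquad
v_e(a)=\big(e_2\nabla_1\Phi_e(a),\,-e_1\nabla_2\Phi_e(a)\big),
\end{equation}
and let $g=(\nabla_1\Phi_{(1,0)}(0),0)$.
For $R\ge1$, let $\mathcal M$ be the set of triples $\mu=(\mu_e)$ of signed measures on $\{|a|\le R\}$ whose total variations sum to at most $8R^2$.
Write $D\mu=\sum_e\int v_e\,d\mu_e$.

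\begin{Lemma}\label{lem:rigid}
For every such $F$, there is $\mu\in\mathcal M$ with $|g-D\mu|\le C/R$.
\end{Lemma}

\noindent With $\zeta=(u^1,u^2)$ and a suitable $F$ representing the effects, the leading error of $H$ is $\sigma\ip g\zeta$.
The pilot reveals $\ip{v_e(a)}\zeta$ for all three exposures.
By the lemma, some combination of these quantities removes all of the error except for a variance of order $1/(R^2r)$.
We learn the combination from the pilot by ridge regression, which succeeds for $R^2$ as large as a constant times $\log n$ (see Appendix~\ref{app:two}).
The exposures $(0,1)$ and $(1,1)$ are not used by $H$, and no linear estimator can improve the rate by including them.
The nonlinear estimator does improve the rate with them.

\begin{excont}
Both separations also occur for fixed designs without interference.
Draw the table of exposures as in \eqref{eq:mapmany} or \eqref{eq:maptwo}, and assign it as the treatments of a factorial experiment.
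The linear lower bounds still hold, because they are proved one allocation at a time.
Averaging $T$ over the allocations that give the same table preserves unbiasedness and does not increase its variance.
In particular, linear estimators can lose a factor of order $\log n$ in a $2\times2$ factorial experiment with restricted randomization.
\end{excont}

\section{Discussion}
We found the order of the largest loss from linear estimation in additive exposure models.
With few components and levels, the MIV LUE program is safe up to a logarithmic factor: the best LUE is within $O(\log n)$ of every unbiased estimator in maximum variance.
This factor cannot be removed by a better prior, a better design, or a tolerance for bias.
With many components, the restriction to linear estimators can decide whether the effect is estimable at all.

The lower bounds concern exposure mappings built for the purpose.
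They do not show that a loss occurs for a particular familiar mapping, such as the treated degree in Example~\ref{ex:network}, and a criterion for this would be useful.
The estimator of Theorem~\ref{thm:many} takes $O(nd)$ operations.
That of Theorem~\ref{thm:two} establishes a rate and is not proposed for practical sample sizes.
Finally, our bounds need not match when $\log|\mathcal E|$ is much larger than $K+\log n$.

\appendix

\section{Linearization}\label{app:upper}
We use the minimax theorem of \citet{sion} in the following form.
Consider a separately continuous convex--concave function on a product of two convex sets, one of which is compact.
Then the infimum and the supremum can be exchanged.

\subsection{The Two Upper Bounds}
\begin{proof}[Proof of Proposition~\ref{prop:linearize}]
Discard allocations of probability zero.
Every $y\in[-1,1]^n$ is the outcome vector of a $\theta\in\Theta$ with all effects zero, so $T(\z,\cdot)$ is bounded on this cube.
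Set it to zero outside.
Write $A_\z(\theta)=T(\z,Y^\theta(\z))-\tau(\theta)$.

\medskip\noindent\textbf{The logarithmic bound.}
We integrate by parts as in the van Trees inequality \citep{gill}.
At the cost of a factor of two, average $\nu$ with the uniform distribution on $\Theta$, so that $\Sigma=\E_\nu\theta\theta^T$ is nonsingular.
Let $L=32\log(4n|\mathcal E|)$ and $P=(\Sigma/L)^{1/2}$, and write $\|\theta\|_\Theta=\max_{i,e}|Y^\theta_i(e)|$.

Each linear form $x\mapsto Y_i^{Px}(e)$ has norm at most $L^{-1/2}$.
By a union bound, a standard Gaussian $x$ satisfies $\|Px\|_\Theta\le1/4$ with probability at least $1/2$.
Moreover,
\[
\chi(x)=\min\{1,(2-4\|Px\|_\Theta)_+\}
\]
is $1$-Lipschitz.
Give $x$ the density $\rho$ proportional to $\chi^2$ times the standard Gaussian density.
Then $Px\in\Theta/2$.
The score $q=-\nabla\rho/\rho=x-2\nabla\chi/\chi$ satisfies $\E\ip qv^2\le2(1+2)^2|v|^2=18|v|^2$.

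Since $\rho$ is Lipschitz with compact support,
\[
\frac{d}{dt}\Big|_{t=0}\E\,T(\z,Y^{P(x+tv)}(\z))=\E\big[T(\z,Y^{Px}(\z))\ip qv\big].
\]
This is linear in $v$, and it vanishes whenever $Y^{Pv}(\z)=0$.
It therefore equals $\ip{w(\z)}{Y^{Pv}(\z)}$ for some $w(\z)$.
Subtracting the same identity for $\tau$ gives
\begin{equation}\label{eq:score}
\ip{w(\z)}{Y^{Pv}(\z)}-\tau(Pv)=\ip{\E[A_\z(Px)q]}{v}.
\end{equation}
When $Pv\sim\nu$, the second moment matrix of $v$ is $L$ times the identity.
The mean square of \eqref{eq:score} is then
\[
L\,\big|\E[A_\z(Px)q]\big|^2\le18L\,\E A_\z(Px)^2 .
\]
Averaging over $\z$ gives the bound $18L\,\risk(T,p)$.
If $T$ is unbiased, then $\sum_\z p(\z)A_\z=0$ on $\Theta$, and \eqref{eq:score} shows that $w$ is unbiased.

\medskip\noindent\textbf{The bound $\sqrt n$.}
Fix a $C^1$ density $\rho$ supported on $[-1/4,1/4]$ with finite Fisher information $I_0$, for instance one proportional to $(1-16x^2)_+^2$.
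Let $\xi_1,\dots,\xi_n$ be independent draws from $\rho$, with scores $q_i=-\rho'(\xi_i)/\rho(\xi_i)$.
Let $M=\lceil\sqrt n\rceil$.
Independently, draw pairs $Z_l=(s_l,\vartheta_l)$, $l\le M$, from the product of the uniform distribution on $[0,1]$ and $\nu$.
Let $\theta$ be $(4M)^{-1}\sum_ls_l\vartheta_l$ with $\xi_i$ added to the baseline of unit $i$.
Then $\theta\in\Theta/2$, and $\tau(\theta)$ does not depend on $\xi$.

Fix $\z$, write $A=A_\z(\theta)$, and set
\[
\psi(s,\vartheta)=\E[A\mid Z_1=(s,\vartheta)],\quad
k(s,\vartheta)=\E[Aq\mid Z_1=(s,\vartheta)],\quad
w=\E[Aq].
\]
The variables $\psi(Z_l)-\E A$ are orthogonal as $l$ varies.
The variables $q_i(k_i(Z_l)-w_i)$ are orthogonal as $(i,l)$ varies.
Bessel's inequality for these two families gives
\begin{equation}\label{eq:bessel}
M\,\V\,\psi(Z_1)\le\E A^2,\qquad M\,\E|k(Z_1)-w|^2\le I_0\,\E A^2 .
\end{equation}
Differentiating the convolution with the density of $\xi$ shows that
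\[
4M\,\partial_s\psi(s,\vartheta)=\ip{k(s,\vartheta)}{Y^\vartheta(\z)}-\tau(\vartheta).
\]
Hence, for $0\le s\le1/2$,
\begin{align*}
\ip w{Y^\vartheta(\z)}-\tau(\vartheta)
={}&8M\big[\psi(s+\tfrac12,\vartheta)-\psi(s,\vartheta)\big]\\
&-2\int_s^{s+1/2}\ip{k(t,\vartheta)-w}{Y^\vartheta(\z)}\,dt .
\end{align*}
Square this identity, and average over $s\in[0,1/2]$ and $\vartheta\sim\nu$.
By \eqref{eq:bessel} and $|Y^\vartheta(\z)|^2\le n$, the result is at most
\[
(512M+4I_0n/M)\,\E A^2\le C\sqrt n\,\E A^2 .
\]
Averaging over $\z$ proves the bound.

Finally, for any parameter vector $\vartheta$, the number $\ip{w(\z)}{Y^\vartheta(\z)}$ is the derivative at $t=0$ of $\E\,T(\z,Y^{\theta+t\vartheta}(\z))$.
If $T$ is unbiased, its average over $\z$ is $\tau(\vartheta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), apply the minimax theorem to the integrated risk, with priors on the finitely many vertices of $\Theta$.
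The weights range over all weights, or over the affine space of unbiased weights, which is nonempty by Proposition~\ref{prop:linearize} when $T$ is unbiased.
The risk of a linear estimator is convex in $\theta$, so it is maximized at a vertex.
The proposition thus bounds the infimum of the maximum risk.
This infimum is attained: varying the baselines shows that the maximum risk is at least $p(\z)|w(\z)|^2$ for each $\z$.

For (b), use Theorem~\ref{thm:two} if $K\le\log n$.
Otherwise, use Theorem~\ref{thm:many} with the largest permitted $d$.
In both cases, $\risk(T,p)>0$ follows from (a) and the linear lower bound.
\end{proof}

\subsection{Gaussian Signs and a Single Component}\label{app:one}
Let $G_j$ be a coordinate of a centered Gaussian vector $G$, with standard deviation $s_j$.
Gaussian regression gives
\begin{equation}\label{eq:sign}
s_j\,\mathrm{sign}(G_j)=\sqrt{2/\pi}\,G_j+(\text{a term uncorrelated with }G).
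\end{equation}
When $K=1$, the set $\Theta$ is a cube in the coordinates $Y_i(e)$.
Given a prior on its vertices, let $G$ be centered Gaussian with the same second moments.
Fix $\z$, and let $Z$ be the residual of $\tau(G)$ after regression on the coordinates of $G$ observed at $\z$.
Then $\E Z^2$ is the least integrated squared error of weights at $\z$.
If the outcomes are $\mathrm{sign}(G)$, any estimator $T$ is independent of $Z$.
So \eqref{eq:sign} gives $\E[(\tau-T)Z]=\sqrt{2/\pi}\,\E Z^2$, and therefore $\E(T-\tau)^2\ge(2/\pi)\E Z^2$.
Averaging over $\z$ and applying the minimax theorem gives the bounded ratio mentioned in Section~\ref{sec:price}.

\section{Many Exposure Components}\label{app:many}
\begin{proof}[Proof of Theorem~\ref{thm:many}]
\textbf{Linear estimators.}
In \eqref{eq:l1}, give all units $a_i=0$, a common effect $\tau$, and a common vector $\gamma$.
Let $\tau=\pm1/2$ with equal probabilities.
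Independently, let $2\gamma$ be a uniformly chosen signed coordinate vector.
This prior is supported on $\Theta$.

At a fixed allocation, the error of a linear estimator has the form $w_0+\lambda_0\tau+\ip\lambda\gamma$.
All observed outcomes vanish at $(\tau,\gamma)=(1,-\sigma u/d)$, so $\lambda_0-\sigma\ip\lambda u/d=-1$.
It follows that $\lambda_0^2+|\lambda|^2/d\ge1/2$.
The integrated squared error is $w_0^2+(\lambda_0^2+|\lambda|^2/d)/4\ge1/8$.
This holds at every allocation, and hence under every design.

\medskip\noindent\textbf{The nonlinear estimator.}
Let $b=\ip{\bar\gamma}u$, so that $|b|\le1$.
Given $(u,\sigma)$, the estimator $H$ has mean $\tau+\sigma b$ and variance at most $4/n$.
Thus $H$ and $T$ are unbiased, and it remains to prove $\E(\hat b-b)^2\le C/d$.

Write $V_k=\sum_iV_{ik}$ for the sum that defines $V_k$.
Given $u$, the vectors $(V_{ik})_k$ are independent across units, and $|V_{ik}|\le2d/n$.
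The covariance matrix of $\varepsilon_i$ is $d/(d-1)$ times the projection orthogonal to the all-ones vector.
Hence
\begin{align}
\E[V_{ik}\mid u]&=\frac dn\Big(\gamma_{ik}u_k-\frac{\ip{\gamma_i}u}d\Big),\label{eq:m1}\\
\E[V_{ik}^2\mid u]&=\frac{2(d-1)^2}{n^2}\Big(a_i^2+\frac{d|\gamma_i|^2-\ip{\gamma_i}u^2}{d-1}\Big).\label{eq:m2}
\end{align}
In particular, $\E[V_k\mid u]=d\bar\gamma_ku_k-b$.

We first bound the conditional variance of $S$.
Let $S^{(i)}$ be computed with $V_k-V_{ik}$ in place of $V_k$, and let $\omega_k=\exp(\ii(V_k-V_{ik})/2)$.
Taylor's theorem gives
\[
|S-S^{(i)}|\le\frac1n\Big|\sum_k\omega_k\varepsilon_{ik}\Big|+\frac{Cd^2}{n^2}.
\]
The vector $\omega$ is independent of $\varepsilon_i$, so the sum has second moment at most $2d$.
The Efron--Stein inequality \citep[Theorem 3.1]{blm} and $n\ge d^2$ give
\begin{equation}\label{eq:es}
\E\big|S-\E[S\mid u]\big|^2\le\sum_i\E|S-S^{(i)}|^2\le C\Big(\frac dn+\frac{d^4}{n^3}\Big)\le\frac Cd .
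\end{equation}

Next we compute the conditional mean.
Put $v_k=\V(V_k\mid u)$ and
\[
v=\frac{2(d-1)^2}{n^2}\sum_i\Big(a_i^2+\frac{d|\gamma_i|^2}{d-1}\Big)\le4 .
\]
By \eqref{eq:m2}, $|\sum_i\E[V_{ik}^2\mid u]-v|\le2/d$.
By \eqref{eq:m1}, $\sum_k\E[V_{ik}\mid u]^2\le d^2/n^2$.
Therefore $d^{-1}\sum_k|v_k-v|\le3/d$.
Expanding the characteristic function of each centered summand to second order gives
\[
\E[\exp(\ii V_k/2)\mid u]=\exp\big(\ii(d\bar\gamma_ku_k-b)/2-v_k/8\big)+O(d^3/n^2).
\]
Since $d^3/n^2\le1/d$, we obtain
\[
\E[S\mid u]=\exp\Big(-\frac{\ii b}2-\frac v8\Big)\,\frac1d\sum_k\Big(\cos\frac{d\bar\gamma_k}2+\ii u_k\sin\frac{d\bar\gamma_k}2\Big)+O(1/d).
\]
The average of the cosines is nonrandom and is at least $1-\|\bar\gamma\|_1/2\ge1/2$.
The average of the sine terms has second moment at most $1/d$.
With \eqref{eq:es}, this shows that
\[
\E|S-\rho\exp(-\ii b/2)|^2\le C/d
\]
for a nonrandom $\rho\ge\exp(-1/2)/2$.
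Since $|b/2|\le1/2$, we have $|\arg S+b/2|\le C|S-\rho\exp(-\ii b/2)|$, which completes the proof.
\end{proof}

\section{Two Binary Exposure Components}\label{app:two}
Throughout this appendix, $n$ is large and $1\le R\le\sqrt{\log r}$.
The letter $B$ denotes a quantity bounded by $C\exp(CR^2)$, which may change from line to line.
We choose $R$ at the end.

Let $U$ be the $2r\times2$ matrix with orthonormal columns $(u^1,0)$ and $(0,u^2)$, and let $\Pi$ be the projection orthogonal to them.
Let $X=(X^1,X^2)$ be standard Gaussian in $\R^{2r}$, and define
\[
\mathcal B_U=\{a\in\R^{2r}:|a|\le2R,\ U^Ta=0\},\qquad
L_a(X)=\exp\big(\ip aX-|a|^2/2\big).
\]
For $a\in\mathcal B_U$, the variables $L_a(X)$ and $U^TX$ are independent.
The smoothing of a bounded scalar function $F$ satisfies
\begin{equation}\label{eq:tilt}
\Phi(a)=\E[FL_a],\qquad\nabla\Phi(a)=\E[FL_a(X-a)].
\end{equation}
Its first and second derivatives along a unit vector $v$ are $\E[F(X+a)\ip Xv]$ and $\E[F(X+a)(\ip Xv^2-1)]$.
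Both are bounded by $2\sup|F|$.

\subsection{The Consequence of Additivity}
\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Fix a unit vector $b=(b^1,b^2)$, and let $m=\sup_{e,\,|a|\le R}|\ip{v_e(a)}b|$.
For $s,t\in[0,R]$, write $\Phi(sb^1,tb^2)=(x(s,t),y(s,t))$, and denote partial derivatives by subscripts.
The point $a=(sb^1,tb^2)$ has norm at most $R$, and there
\[
\ip{v_{(1,0)}}b=-x_t,\qquad\ip{v_{(0,1)}}b=y_s,\qquad\ip{v_{(1,1)}}b=x_s+y_s-x_t-y_t .
\]
Hence $|y_s|\le m$ and $|x_s-y_t|\le3m$.
Since $y_{tt}$ is bounded,
\[
y_t(s,0)=R\,[y(s,1/R)-y(s,0)]+O(1/R).
\]
As $s$ ranges over $[0,R]$, the bracket changes by at most $2Rm$.
Thus $|y_t(s,0)-y_t(0,0)|\le2R^2m+C/R$, and so
\[
|x_s(s,0)-x_s(0,0)|\le8R^2m+C/R .
\]
Because $|x|\le8$, the average of $x_s(s,0)$ over $[0,R]$ is at most $16/R$.
Therefore $\ip gb=x_s(0,0)\le8R^2m+C/R$.
The compact convex set $D\mathcal M$ has support function $8R^2m$ in the direction $b$.
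By separation, its distance from $g$ is at most $C/R$.
\end{proof}

\subsection{Kernels}
Let $W$ be standard Gaussian in $\R^2$.
For $e\ne(0,0)$, let $e^\perp=(e_2,-e_1)$ and $A_e=\{w:|w|\le1,\ |\ip ew|\le\delta\}$.
Define
\[
h^0_e(w)=\frac{\ind\{w\in A_e\}}{\PP(W\in A_e)},\qquad
h^1_e(w)=\frac{|e|^2\ip{e^\perp}w\,\ind\{w\in A_e\}}{\E[\ip{e^\perp}W^2\ind\{W\in A_e\}]}.
\]
With $\varphi$ the standard normal density, also define
\[
h^*(w)=\frac{9-15(w_1-1)^2/\delta^2}{8\delta\varphi(w_1)}\,\ind\{|w_1-1|\le\delta\}.
\]
Each of these kernels satisfies $|h|\le C/\delta$ and $\E|h(W)|\le C$.

Say that $h$ has \emph{order} $k$ if $h(W)$ is orthogonal to all polynomials in $W$ of degree less than $k$, and
\[
\E\big[|h(W)|\exp(|W|^2/8)\big]\le C,\qquad \E h(W)^2\le C/\delta^2 .
\]
The function $h_e^0-1$ has order $1$.
The function $h_e^1(w)-\ip{e^\perp}w$ has order $3$, since it is odd and $\E[h_e^1(W)W]=e^\perp$.
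The function $h^*(w)-1-w_1$ has order $3$, since $\E[h^*(W)W_1^j]=1$ for $j=0,1,2$.

\begin{Lemma}\label{lem:kernel}
Let $h$ have order $k\in\{1,3\}$, and let $F(X)$ be square integrable, with $F$ not depending on $U$.
For uniform $U$,
\[
\E_U\sup_{a\in\mathcal B_U}\big(\E_X[F\,L_a\,h(U^TX)]\big)^2\le Br^{-k/2}\,\E F^2 .
\]
\end{Lemma}

\begin{proof}
Choose a maximizer $a=a(U)$, and put $\psi_U=L_a\,h(U^TX)$.
The left side is the quadratic form of the operator $\E_U[\psi_U\otimes\psi_U]$ at $F$.
The squared Hilbert--Schmidt norm of this operator is $\E_{U,U'}(\E_X\psi_U\psi_{U'})^2$, where $U'$ is an independent copy of $U$.
It suffices to bound this by $Br^{-k}$.

Write $a'=a(U')$.
A Gaussian change of measure gives
\[
\E_X\psi_U\psi_{U'}=\exp\ip a{a'}\iint h(w)h(w')\,p_t(w,w')\,dw\,dw' .
\]
Here $p_t$ is the Gaussian density on $\R^2\times\R^2$ with means $U^Ta'$ and $U'^Ta$, identity marginal covariances, and diagonal cross-covariance $U^TU'$.
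The vector $t\in\R^6$ lists the four means and the two cross-covariances.

For $|t|\le1/10$, all derivatives of $p_t$ in $t$ of order at most three are bounded by $Cp_0\exp((|w|^2+|w'|^2)/8)$.
Differentiation in a mean acts on $p_t$ as $-\partial_{w_j}$ or $-\partial_{w'_j}$.
Differentiation in a cross-covariance acts as $\partial_{w_j}\partial_{w'_j}$.
Thus a derivative of order less than $k$ at $t=0$ is $p_0$ times a polynomial of degree less than $k$ in $w$, and it integrates to zero against $h(w)$.
By Taylor's theorem, $|\E_X\psi_U\psi_{U'}|\le B|t|^k$ when $|t|\le1/10$.

Given one of $U$ and $U'$, each coordinate of $t$ is a Rademacher sum with variance at most $4R^2/r$.
Hence $\E|t|^{2k}\le Br^{-k}$ and $\PP(|t|>1/10)\le C\exp(-cr/\log r)$.
On the latter event, we use the Cauchy--Schwarz bound $|\E_X\psi_U\psi_{U'}|\le B/\delta^2\le B(r+1)^{20}$.
Its contribution to the mean square is also at most $Br^{-k}$.
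\end{proof}

\subsection{Choice of the Features}
Let $q=r^{-1/2}$, and let $I\in\{0,1\}^r$ have independent Bernoulli$(q)$ coordinates, independent of $X$.
Define the following functions of $(X,I)$:
\begin{align*}
t^*_{U,J,\sigma}&=h^*(\sigma U^TX)\,\frac{1-I_J}{1-q},\\
t^{e,j}_{U,J,a}&=\min\{L_a(X),r^2\}\,h_e^j(U^TX)\,\frac{I_J}q
\qquad(a\in\mathcal B_U,\ j=0,1).
\end{align*}
Let $\varpi(X,I)$ be the average of $t^*_{U,J,\sigma}$ over $(U,J,\sigma)$, and let
\[
\mathcal G=\{|X|\le2\sqrt r,\ \varpi(X,I)\ge1/2\}.
\]
We claim that $\PP(\mathcal G)\to1$.
The function $F_0=\E_Uh^*(U^TX)-1$ is the average over $U$ of $h^*(U^TX)-1-\ip{X^1}{u^1}$.
Lemma~\ref{lem:kernel}, applied with $F=F_0$, $a=0$ and $R=1$, gives $\E F_0^2\le Cr^{-3/2}$.
Since $\varpi=(1+F_0)(1-r^{-1}\sum_jI_j)/(1-q)$, the claim follows.

Let $\mathcal T$ consist of all the functions $t^*$ and $t^{e,j}$, each multiplied by the indicator of $\mathcal G$.
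Write $t(i)=t(X_i,I_i)$.

\begin{Lemma}\label{lem:features}
There are features $(X_i,I_i)\in\mathcal G$, $i\le n$, with the following properties.
\begin{enumerate}
\item[(i)] $|n^{-1}\sum_iX_i|\le1/8$, and $n^{-1}\sum_iI_{ij}\le1/8$ for every $j$.
\item[(ii)] If $Z_1,\dots,Z_n$ are independent and $|Z_i|\le8$, then
\[
\E\sup_{t\in\mathcal T}\Big|\frac1n\sum_i(Z_i-\E Z_i)t(i)\Big|^2\le Cr^{-4}.
\]
\item[(iii)] For any numbers $y_i\in[-4,4]$, there is a function $F(X,I)\in[-8,8]$, vanishing outside $\mathcal G$, such that
\[
\sup_{t\in\mathcal T}\Big|\frac1n\sum_iy_it(i)-\E[Ft]\Big|\le4r^{-2}.
\]
\end{enumerate}
\end{Lemma}

\noindent Part (iii) replaces arbitrary bounded effects by a bounded function of the features.
It is a dense model statement, proved by the duality argument of \citet{gowers} and \citet{rttv}.

\begin{proof}
Sample the features independently from the law of $(X,I)$ conditioned on $\mathcal G$.
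This law is symmetric under $X\mapsto-X$, and it has $\E|X|^2\le4r$ and $\PP(I_j=1)\le2q$.
So (i) holds with probability tending to one, by the inequalities of Chebyshev and Hoeffding.

Every $t\in\mathcal T$ satisfies $|t|\le Cr^{5/2}\sqrt n$ and $\E|t|\le C$, and hence $\E[t^2\mid\mathcal G]\le Cr^{5/2}\sqrt n$.
On $\mathcal G$, the functions $t^{e,j}_{U,J,a}$ are $Cr^3\sqrt n$-Lipschitz in $a$.
Thus $\mathcal T$ has a uniform $1/n$-net whose log cardinality is at most $Cr\log n$.
For independent fair signs $\epsilon_i$, let
\[
\mathrm{Rad}=\E_\epsilon\sup_{t\in\mathcal T}\Big|\frac1n\sum_i\epsilon_it(i)\Big| .
\]
Bernstein's inequality and a union bound over the net give
\[
\E\,\mathrm{Rad}\le C\Big(\frac{r^{7/2}\log n}{\sqrt n}\Big)^{1/2}+C\,\frac{r^{7/2}\log n}{\sqrt n}+\frac1n\le Cr^{-3}.
\]
Let $\mathcal T'$ be the convex hull of $\mathcal T\cup-\mathcal T$, which has the same value of $\mathrm{Rad}$.
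Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} give
\[
\E\sup_{t\in\mathcal T'}\Big|\frac1n\sum_i|t(i)|-\E\big[|t|\,\big|\,\mathcal G\big]\Big|\le4\,\E\,\mathrm{Rad}.
\]
By Markov's inequality, we can fix features that satisfy (i), $\mathrm{Rad}\le r^{-2}$, and
\begin{equation}\label{eq:dom}
\frac1n\sum_i|t(i)|\le2\,\E|t|+r^{-2}\qquad\text{for all }t\in\mathcal T'.
\end{equation}

By symmetrization, the contraction principle for bounded multipliers, and Kahane's comparison of first and second moments \citep[Theorems 4.4 and 4.7]{lt}, the left side of (ii) is at most $C\,\mathrm{Rad}^2$.

For (iii), the set $\{|F|\le8\}$ is convex and weakly compact in $L^2$.
The minimax theorem and \eqref{eq:dom} give
\[
\min_F\sup_{t\in\mathcal T'}\Big(\frac1n\sum_iy_it(i)-\E[Ft]\Big)
=\sup_{t\in\mathcal T'}\Big(\frac1n\sum_iy_it(i)-8\,\E|t|\Big)\le4r^{-2}.
\]
Setting $F=0$ outside $\mathcal G$ changes none of these expectations.
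\end{proof}

\subsection{Lower Bound for Linear Estimators}
\begin{proof}[Proof of Theorem~\ref{thm:two}, linear lower bound]
Let $\omega$ be a standard Gaussian vector with blocks $\omega^0\in\R$, $\omega^1,\omega^2,\omega^3\in\R^r$, and $\xi_1,\dots,\xi_n\in\R^2$.
Consider zero baselines and the effects
\[
G_i=r^{-1/2}\Big[\big(\omega^0+\ip{X_i^1}{\omega^1}+\ip{I_i}{\omega^3},\ \ip{X_i^2}{\omega^2}\big)+\xi_i\Big].
\]
Each $G_{ik}$ has standard deviation $s_{ik}\le3$.

Fix an allocation and a linear estimator.
Apart from its intercept, the error is a linear form in $\omega$.
Evaluate this form at the following point.
Take $\omega^0=1$, $\omega^1=-\sigma u^1$ and $\omega^2=-\sigma u^2$, and let $-\omega^3$ be the $J$th coordinate vector.
Take $\xi_i=-\ip e{\Delta_i}e/|e|^2$ if unit $i$ has exposure $e\ne(0,0)$, and $\xi_i=0$ otherwise.

By \eqref{eq:maptwo}, $|\xi_i|\le\delta$, so $|\omega|^2\le5$.
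At this point $G_i=r^{-1/2}(\Delta_i+\xi_i)$, and all observed outcomes vanish.
By Lemma~\ref{lem:features}(i), $\tau\ge r^{-1/2}(3/4-\delta)\ge r^{-1/2}/2$.
The squared norm of the linear form, which is its variance under the Gaussian law, is therefore at least $1/(20r)$.

Now use the prior $\beta_{ik}=s_{ik}\,\mathrm{sign}(G_{ik})/6$.
It is centered and supported on $\Theta$.
By \eqref{eq:sign}, the integrated squared error is at least $(2/\pi)/(36\cdot20r)\ge1/(1200r)$.
This holds at every allocation, and hence under every design.
\end{proof}

\subsection{Construction and Variance of the Estimator}
\begin{proof}[Proof of Theorem~\ref{thm:two}, upper bounds]
\textbf{Step 1: the statistics.}
Write $\varpi_i=\varpi(X_i,I_i)$.
From the observed outcomes $Y_i$, form
\[
S_e[t]=\frac4n\sum_i\big(\ind\{\ell_i=e\}-\ind\{\ell_i=(0,0)\}\big)\frac{Y_i\,t(i)}{\varpi_i}.
\]
With the realized $(U,J,\sigma)$, define
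\[
H=S_{(1,0)}[t^*_{U,J,\sigma}],\qquad S_e^j(a)=S_e[t^{e,j}_{U,J,a}]\quad(a\in\mathcal B_U).
\]
In each of these statistics, $t(i)\ne0$ implies $|\ip e{\Delta_i}|\le\delta$.
Each therefore equals $n^{-1}\sum_iZ_i^et(i)$, where
\[
Z_i^e=\frac4{\varpi_i}\big(\ind\{\ell_i=e\}Y_i(e)-\ind\{\ell_i=(0,0)\}Y_i(0,0)\big).
\]
The variable $Z_i^e$ depends only on $\ell_i$, is bounded by $8$, and has mean $\ip e{\beta_i}/\varpi_i$.
By the definition of $\varpi$, the estimator $H$ is an LUE.
The statistics $S_e^j(a)$ use only pilot units and do not depend on $\sigma$.

\medskip\noindent\textbf{Step 2: their leading terms.}
Fix $\theta\in\Theta$.
Apply Lemma~\ref{lem:features}(iii) to $\beta_{i1}/\varpi_i$ and to $\beta_{i2}/\varpi_i$.
This gives $F=(F_1,F_2)$, which depends on $\theta$ but not on the allocation.
By parts (ii) and (iii), each statistic above differs from the corresponding $\E_{X,I}[\ip eF\,t]$ by an error whose supremum has second moment at most $Cr^{-4}$.
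Removing the truncation of $L_a$ changes these expectations by at most $C\,\E L_a^2/r^2\le Br^{-2}$.

Define $F^{+}(X)=\E[F\mid X,I_J=1]$ and $F^{-}(X)=\E[F\mid X,I_J=0]$, both of which depend on $J$.
The standardized coordinates of $I$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:pilot}
\E_J\E_X|F^+-F^-|^2\le\frac C{qr}=Cr^{-1/2}.
\end{equation}
Since $F^--\E[F\mid X]=-q(F^+-F^-)$, we also have
\begin{equation}\label{eq:nonpilot}
\E_J\big(\E_XF_1^--\E F_1\big)^2\le Cr^{-3/2}.
\end{equation}

Let $\Phi$ be the smoothing of $F^+$, and define $g$, $v_e$ and $D$ from it as in Section~\ref{sec:two}.
These objects depend only on $\theta$ and $J$.
The vector $\zeta=(u^1,u^2)$ is independent of $J$, and $\E\ip v\zeta^2=|v|^2/r$ for every fixed $v$.

Given $(J,\sigma)$, Lemma~\ref{lem:kernel} shows that $H$ equals $\E_XF_1^-+\sigma\ip{\E_X[F_1^-X^1]}{u^1}$ up to an error with second moment at most $Br^{-3/2}$.
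Also $g=(\E_X[F_1^+X^1],0)$, and $|\E_X[(F_1^+-F_1^-)X^1]|^2\le\E_X|F^+-F^-|^2$.
Using \eqref{eq:pilot} and \eqref{eq:nonpilot}, we obtain
\begin{equation}\label{eq:H}
\E\big(H-\E F_1-\sigma\ip g\zeta\big)^2\le Br^{-3/2}.
\end{equation}

For $a\in\mathcal B_U$, equation \eqref{eq:tilt} gives
\[
\E_X\big[\ip e{F^+}L_a\ip{e^\perp}{U^TX}\big]=\ip{\nabla\Phi_e(a)}{Ue^\perp}=\ip{v_e(a)}\zeta .
\]
Define the errors
\[
\eta_0=\sup_{e,\,a\in\mathcal B_U}|S_e^0(a)-\Phi_e(a)|,\qquad
\eta_1=\sup_{e,\,a\in\mathcal B_U}|S_e^1(a)-\ip{v_e(a)}\zeta| .
\]
Applying Lemma~\ref{lem:kernel} given $J$, we find
\begin{equation}\label{eq:eta}
\E\eta_0^2\le Br^{-1/2},\qquad\E\eta_1^2\le Br^{-3/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: a ridge penalty.}
For a triple $\mu$ of compactly supported signed measures, define
\[
\|\mu\|^2=\sum_e\iint\exp(2\ip a{a'})\,d\mu_e(a)\,d\mu_e(a')
=\sum_e\sum_{\kappa}\frac{2^{|\kappa|}}{\kappa!}\Big(\int a^\kappa d\mu_e\Big)^2,
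\]
where $\kappa$ ranges over multi-indices and $|\kappa|$ is the degree.
This norm comes from an inner product, and $\|\mu\|^2\le64R^4\exp(2R^2)$ on $\mathcal M$.
For each $e$, the terms of degree $k$ sum to $(2^k/k!)\,|\int a^{\otimes k}d\mu_e|^2$.
So pushing $\mu$ forward by $\Pi$ does not increase the norm.

If $\hat F_\kappa$ are the orthonormal Hermite coefficients of $\ip e{F^+}$, then $\Phi_e(a)=\sum_\kappa\hat F_\kappa a^\kappa/\sqrt{\kappa!}$.
The squared dual norms of the $2r$ functionals $\mu\mapsto\int\partial_j\Phi_e\,d\mu_e$ therefore sum to at most
\begin{equation}\label{eq:hs}
\sum_\kappa|\kappa|\,2^{1-|\kappa|}\hat F_\kappa^2\le\sum_\kappa\hat F_\kappa^2\le C.
\end{equation}
Hence the coordinates of $D$ are represented by Hilbert space vectors $d_j$ with $\sum_j\|d_j\|^2\le C$.
Put $\Lambda=\|\sum_j\zeta_jd_j\|$.
Expanding the fourth moment gives
\begin{equation}\label{eq:Lambda}
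|\ip{D\mu}\zeta|\le\Lambda\|\mu\|\ \text{ for all }\mu,\qquad\E\Lambda^4\le Cr^{-2}.
\end{equation}
Point masses in $\{|a|\le2R\}$ have norm at most $B$.
So \eqref{eq:hs} also shows that $\Lambda'=\sup_{e,\,|a|\le2R}|U^T\nabla\Phi_e(a)|$ satisfies $\E\Lambda'^2\le B/r$.

Let $\lambda=(64R^6\exp(2R^2))^{-1}$, and define
\[
Q(\mu)=|g-D\mu|^2+\lambda\|\mu\|^2 .
\]
By weak compactness, $Q$ has a minimizer $\mu^*$ on $\mathcal M$, which we take to depend only on $\theta$ and $J$.
Lemma~\ref{lem:rigid} and the first-order condition for a minimum give
\begin{equation}\label{eq:oracle}
|g-D\mu^*|^2\le\frac C{R^2},\qquad
\lambda\|\mu-\mu^*\|^2\le Q(\mu)-Q(\mu^*)\quad(\mu\in\mathcal M).
\end{equation}

\medskip\noindent\textbf{Step 4: the estimator.}
Consider the smoothings $\hat\Phi$ of functions of $\Pi X$ with values in $[-8,8]^2$.
Choose one that minimizes
\[
\sup_{e,\,a\in\mathcal B_U}|\hat\Phi_e(a)-S_e^0(a)|
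\]
to within $1/r$.
Taking the first such function in a fixed $L^2$-dense sequence makes the choice measurable.
Let $\hat Q$ be defined as $Q$ is, with $\hat\Phi$ in place of $\Phi$, and let $\hat\mu$ be a minimizer of $\hat Q$ on $\mathcal M$, fixed in advance for each member of the sequence.

Since $\hat\Phi(a)=\hat\Phi(\Pi a)$, its gradients at $a$ and at $\Pi a$ agree.
Pushing $\hat\mu$ forward by $\Pi$ thus does not increase $\hat Q$.
We may therefore take $\hat\mu$ to be supported on $\mathcal B_U$, and define
\[
\hat b=\sum_e\int S_e^1(a)\,d\hat\mu_e(a),\qquad T=H-\sigma\hat b .
\]
The statistic $\hat b$ does not depend on $\sigma$, so $T$ is unbiased, as in \eqref{eq:form}.

\medskip\noindent\textbf{Step 5: the variance.}
The measure $\hat\mu$ depends on $\zeta$.
We control this dependence through the stability of regularized minimizers, an idea familiar from \citet{bousquet}.

One candidate in Step 4 is the smoothing of $\E[F^+\mid\Pi X]$, which is $a\mapsto\Phi(\Pi a)$.
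Hence $|\hat\Phi_e-\Phi_e|\le2\eta_0+1/r$ on $\mathcal B_U$.
On the whole ball of radius $2R$, it follows that
\[
|\hat\Phi_e-\Phi_e|\le\eta:=2\eta_0+1/r+2R\Lambda',\qquad\E\eta^2\le Br^{-1/2}.
\]
Both functions have bounded first and second directional derivatives.
A difference quotient with step $\sqrt\eta$ gives $|\nabla\hat\Phi_e-\nabla\Phi_e|\le C\sqrt\eta$ on the ball of radius $R$ when $\eta\le1$, and the same bound is immediate when $\eta>1$.
Thus $\sup_{\mathcal M}|\hat Q-Q|\le B\sqrt\eta$.
By \eqref{eq:oracle}, $\|\hat\mu-\mu^*\|^2\le B\sqrt\eta$, and so
\begin{equation}\label{eq:stable}
\E\|\hat\mu-\mu^*\|^4\le Br^{-1/4}.
\end{equation}

Now decompose
\[
\hat b-\ip g\zeta=\big(\hat b-\ip{D\hat\mu}\zeta\big)+\ip{D(\hat\mu-\mu^*)}\zeta+\ip{D\mu^*-g}\zeta .
\]
The first term is at most $8R^2\eta_1$ in absolute value, so its second moment is at most $Br^{-3/2}$ by \eqref{eq:eta}.
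By \eqref{eq:Lambda}, \eqref{eq:stable} and the Cauchy--Schwarz inequality, the second term has second moment at most $Br^{-9/8}$.
In the third term, $D\mu^*-g$ is independent of $\zeta$, so \eqref{eq:oracle} bounds its second moment by $C/(R^2r)$.
Together with \eqref{eq:H} and $|g|\le C$, this yields
\[
\V(T)\le\E(T-\E F_1)^2\le\frac C{R^2r}+Br^{-9/8},\qquad
\V(H)\le\frac Cr+Br^{-3/2},
\]
uniformly over $\theta\in\Theta$.

Finally, take $R^2=c_0\log r$, where the absolute constant $c_0\in(0,1]$ is small enough that $B\le Cr^{1/16}$.
Then $R\ge1$ for large $n$.
Since $\log r\ge c\log n$, we conclude that $\V(H)\le C/r$ and $\V(T)\le C/(r\log n)$.
\end{proof}

\end{document}
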